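# The Price of Adaptivity in Robust Online Assortment Is the $k$-Unit Prophet Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells limited inventory to customers whose types an adversary picks from a known set in each period. We ask what fraction of its guaranteed revenue the firm keeps when the adversary can watch inventory instead of fixing the arrivals in advance. If every product has at least $k$ units, the worst-case fraction under multinomial logit choice is exactly $\gamma_k=0.5,\ 0.6148,\ 0.6741,\ldots$. This is the tight constant of the $k$-unit prophet inequality relative to its linear programming relaxation, although the model has no prior over types and no prophet. If the type set is the same in every period, the worst-case fraction over substitutable choice models is exactly $1-e^{-k}k^k/k!$, the corresponding i.i.d. constant. If rewards may depend on the type, the worst-case fraction is zero for every $k$. The proofs identify online contention resolution with an optimal stopping problem run backward in time. They also show how to make an adversary's choices consistent across periods when the model imposes no constraint linking them.

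## 1. Introduction

A retailer that does not trust its demand forecast can list the customer types it considers possible in each period and plan for the worst of them. The resulting guarantee depends on what the worst case is allowed to know. An oblivious adversary fixes the arrival sequence before any sale occurs. An adaptive adversary sees which products are running out and can direct demand toward them.

Wang et al. (2026) formulate the adaptive problem as a Markov game and develop a learning method for it. Their Proposition 2 shows that hiding inventory from the adversary for one period weakly helps the firm, and characterizes equality. It does not measure the benefit. Two questions follow. How much of the revenue guaranteed against fixed sequences can adaptivity destroy over a whole horizon? Does the answer improve when the type set stays constant over time, as it does in their experiments?

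We answer both questions for every inventory level. Write $V^*$ and $V^{\rm obl}$ for the optimal guarantees against adaptive and oblivious adversaries. Both are values of online policies, so their ratio isolates the effect of the adversary's information. We make three contributions.

**The exact price of adaptivity.** With at least $k$ units of each product, the infimum of $V^*/V^{\rm obl}$ is the constant $\gamma_k$ of Jiang et al. (2022) (Theorem 1). A resampling rule converts any policy for fixed sequences into one that keeps this fraction against an adaptive adversary. The harder direction is that no policy does better, even under multinomial logit (MNL) choice.

**A stopping problem behind the constant.** For every finite vector of activation probabilities, the best selectability of a $k$-unit online contention resolution scheme equals the value of a stopping problem on the reversed vector (Proposition 1). The adversary solves this stopping problem when it decides how long to keep sending demand for a product.

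**The role of time and prices.** A time-invariant type set raises the infimum to exactly $1-e^{-k}k^k/k!$, and one linear program per type suffices to achieve it (Theorem 2). Rewards that depend on the request type lower the infimum to zero (Proposition 3).

### 1.1. Literature

**Adaptive adversaries and online allocation.** Ben-David et al. (1994) compare oblivious and adaptive adversaries through competitive ratios. Karp et al. (1990), Kalyanasundaram and Pruhs (2000), and Golrezaei et al. (2014) give the classical ratios for matching, capacitated matching, and assortment. These ratios use a clairvoyant benchmark and never exceed $1-1/e$, however large the inventories. We compare two robust online optima on the same instance, and the ratio tends to one. Our adversary borrows from Kalyanasundaram and Pruhs the tactic of grouping products by their sales so far.

**Prophet inequalities and contention resolution.** The conservative magician of Alaei (2014) gives $\gamma_k\ge1-1/\sqrt{k+3}$. Jiang et al. (2022) prove that this scheme is optimal and compute $\gamma_k$, whose values first appeared in Wang et al. (2018). Jiang et al. also describe the scheme as tolerating adaptively chosen activation probabilities, so the guarantee in Theorem 1 is a relative of their theorem. We prove it directly for probabilities that react to realized sales, without any contention resolution. Their tightness example compares an online policy with a linear program and uses type-dependent rewards. It gives no gap between two online optima at fixed prices, which is our main result. Lee and Singla (2018) relate contention resolution to prophet inequalities by linear programming duality. Dinev and Weinberg (2024) use time reversal to bound the performance of a particular scheme.

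**Sampling and rounding policies.** Sampling assortments from a fluid solution is standard under stochastic demand (Ma et al. 2021, Fadin and Topaloglu 2026). In that setting, $1-e^{-k}k^k/k!$ arises as a correlation gap (Yan 2011). Theorem 2 obtains the same constant without independent arrivals. Online dependent rounding against oblivious arrivals is studied by Naor et al. (2025), and Cohen and Wajc (2018) show that it can be nearly lossless when each request is spread over many products. The policies in our tight instances are elementary versions of that idea.

## 2. Model Formulation

We use the assortment model of Wang et al. (2026) with state-independent type sets, so that fixed arrival sequences are well defined. Each of finitely many products $i$ has revenue $r_i>0$ and integer initial inventory $c_i\ge k$. In period $h=1,\ldots,H$, the adversary picks a type $b_h$ from a finite nonempty set $\mathcal B_h$. The firm observes $b_h$ and offers an assortment $a$ of in-stock products. The customer buys product $i\in a$ with probability $p_i(a,b_h)$ and otherwise leaves. We set $p_i(a,b)=0$ for $i\notin a$. Choice is *substitutable*:

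$$p_i(a',b)\ge p_i(a,b)\qquad\text{whenever } i\in a'\subseteq a.$$

**Example 1 (MNL choice).** Given positive weights, $p_i(a,b)=w_{bi}/(w_{b0}+\sum_{j\in a}w_{bj})$ for $i\in a$. MNL models and their mixtures are substitutable.

**Example 2 (Matching customers).** A type is a consideration set $S$. The customer buys a uniformly random product in $a\cap S$, and nothing if this set is empty. The firm can therefore sell her any one in-stock product of $S$.

### 2.1. Adaptive and oblivious values

An allocation policy $\mu$ may depend on the history and on private randomness. An adaptive adversary $\nu$ may depend on all earlier types, offers, and purchases. Let $J$ denote expected total revenue, and define

$$V^*=\sup_\mu\inf_\nu J(\mu,\nu),\qquad V^{\rm obl}=\sup_\mu\ \min_{U\in\mathcal B_1\times\cdots\times\mathcal B_H}J(\mu,U).$$

Clearly $V^*\le V^{\rm obl}$. By backward induction, $V^*$ is unchanged if the adversary sees only current inventory (Wang et al. 2026, Remark 1). The gap is thus the value of inventory information over the whole horizon. All infima of $V^*/V^{\rm obl}$ below range over instances with $V^{\rm obl}>0$.

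**Remark 1 (From matching to MNL).** A matching customer is the limit, as $\kappa\to\infty$, of MNL customers with outside weight $1$, weight $\kappa$ on $S$, and weight $1/\kappa$ elsewhere. If every choice distribution changes by at most $\eta$ in total variation, a coupling shows that each $J(\mu,\nu)$ changes by at most $H^2\eta\max_i r_i$. Hence both values of a matching instance are limits of the values of MNL instances. The same holds for mixtures.

### 2.2. Two constants from prophet inequalities

Let $x\in(0,1]^T$ satisfy $\sum_t x_t\le k$. Queries $t=1,\ldots,T$ are active independently with probabilities $x_t$. An online contention resolution scheme observes them in order and irrevocably serves at most $k$ active queries. Let $\theta_k(x)$ be the largest $\theta$ for which some scheme serves every query $t$ with probability at least $\theta x_t$. Define

$$\gamma_k=\inf_{T,x}\theta_k(x),\qquad \beta_k=\frac{\mathbb E\min\{\operatorname{Poisson}(k),k\}}{k}=1-\frac{e^{-k}k^k}{k!}.$$

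Relative to the linear programming relaxation, $\gamma_k$ is the tight $k$-unit prophet ratio and $\beta_k$ is its i.i.d. counterpart (Jiang et al. 2022, Yan 2011). Our proofs use only these definitions.

## 3. The Price of Adaptivity

This section states the results and explains their mechanisms. All proofs are in the e-companion.

### 3.1. Contention resolution as reversed optimal stopping

Let $Z_t$ be the sum of the first $t$ of $T$ independent Bernoulli variables with means $x_1,\ldots,x_T$. Minimizing over stopping times, define

$$\sigma_k(x_1,\ldots,x_T)=\min_{1\le\tau\le T}\frac{\mathbb E\min\{Z_\tau,k\}}{\mathbb E Z_\tau}.$$

This is the lowest fill rate that an observer can force on a stock of $k$ units by choosing when to cut off demand.

**Proposition 1 (Time-reversal duality).** *For every $x$ as in Section 2.2,*

$$\theta_k(x_1,\ldots,x_T)=\sigma_k(x_T,\ldots,x_1).$$

**Proposition 2 (Poisson stopping is the worst case).**

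*(i) Let $N$ be a unit-rate Poisson process, and let $\tau$ range over its stopping times with $\tau\le k$ and $\mathbb E\tau>0$. Then*

$$\gamma_k=\inf_\tau\frac{\mathbb E\min\{N_\tau,k\}}{\mathbb E\tau}=\lim_{M\to\infty}\sigma_k(\underbrace{k/M,\ldots,k/M}_{M}).$$

*(ii) Let $X_1,\ldots,X_H\in\{0,1\}$ be adapted to a filtration $(\mathcal G_h)$. Put $x_h=\Pr(X_h=1\mid\mathcal G_{h-1})$ and $Z=\sum_hX_h$. If $c\ge k$ and $\sum_hx_h\le c$ almost surely, then $\mathbb E\min\{Z,c\}\ge\gamma_k\,\mathbb EZ$.*

### 3.2. General type sets

The following rule uses a reference policy $\bar\mu$ only as a simulator.

**Algorithm 1 (Resampling).** In each period $h$:

1. Run $\bar\mu$ from the initial inventory on the observed types $b_1,\ldots,b_h$, with fresh randomness and freshly simulated purchases.
2. Take the assortment that this run offers in period $h$.
3. Offer those of its products that are actually in stock.

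**Theorem 1 (Exact price of adaptivity).** *Fix $k\ge1$.*

*(i) On every instance and against every adaptive adversary, Algorithm 1 earns at least $\gamma_k\min_UJ(\bar\mu,U)$ in expectation. Hence $V^*\ge\gamma_kV^{\rm obl}$.*

*(ii) For every $\varepsilon>0$, some instance with matching customers and exactly $k$ units per product has $V^*<(\gamma_k+\varepsilon)V^{\rm obl}$.*

*Consequently, $\inf V^*/V^{\rm obl}=\gamma_k$ for matching customers, for MNL choice, and for general substitutable choice.*

**Why the adversary solves a stopping problem.** On any fixed sequence, the reference policy makes at most $k$ expected sales of a product with $k$ units. View these planned sales as a clock running from $0$ to $k$. After resampling, realized demand is at worst Poisson on this clock. The adversary stops the clock on products whose sales lag and lets it run on those likely to sell out. For $k=1$, it runs the clock for a short time $\epsilon$ and continues only if the unit has sold. Expected sales are then about $\epsilon$, against about $2\epsilon$ planned.

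**Why no policy avoids the loss.** Suppose each customer considers many products with identical sales histories. Against a fixed sequence, the firm privately reserves each unit for a random time and serves almost everyone. An adaptive adversary keeps regrouping products by their observed sales. The firm can then decide which products sell, but cannot improve on the sales distribution produced by independent demand.

**Why the type sets need further structure.** This argument requires the groups shown in different periods to be disjoint. The model has no constraint linking periods, so an oblivious adversary could instead show the same products repeatedly. We remove the incentive to do so. Each possible grouping gets its own copy of a smaller instance with more expensive products, played just before that grouping is used. Customers who use the grouping also consider products that should have sold out in its copy. Inconsistent groupings therefore expose several copies and give the firm extra revenue. Each copy is itself a hard instance, so nesting them preserves the ratio.

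### 3.3. Time-invariant type sets

Suppose $\mathcal B_h=\mathcal B$ for every $h$. With $y$ ranging over distributions on assortments, define

$$V^{\rm LP}=\min_{b\in\mathcal B}\ \max_y\Big\{H\sum_{a,i}y(a)\,r_i\,p_i(a,b):\ H\sum_ay(a)\,p_i(a,b)\le c_i\ \text{ for all } i\Big\}.$$

For each $b$, mix an optimal solution with the empty assortment to obtain a feasible $y_b$ with objective exactly $V^{\rm LP}$. The *pacing policy* draws an assortment from $y_{b_h}$ and offers its in-stock part.

**Theorem 2 (Exact price with a fixed type set).** *Fix $k\ge1$ and consider time-invariant type sets.*

*(i) The pacing policy earns at least $\beta_kV^{\rm LP}$ against every adaptive adversary, and*

$$\beta_kV^{\rm LP}\le V^*\le V^{\rm obl}\le V^{\rm LP}.$$

*(ii) The infimum of $V^*/V^{\rm obl}$ is $\beta_k$. This holds already with unit revenues, exactly $k$ units per product, and types that are mixtures of at most $k+1$ MNL models.*

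**Why time invariance helps.** The pacing policy plans the same revenue in every period. An adversary that abandons one product must therefore replace it with others. It can no longer shrink total demand as it learns which products are selling. The worst case becomes the rule that never stops early, $\tau\equiv k$, whose ratio is $\beta_k$.

### 3.4. Type-dependent rewards

Wang et al. (2026) also study online linear programming. There a type is a finite set of service options, each with a reward and a resource requirement, and the firm picks one option or rejects the request. The two values are defined as before.

**Proposition 3 (No constant for online linear programming).** *For every $k$, the infimum of $V^*/V^{\rm obl}$ over online linear programming instances is zero. This holds even if every capacity is $k$ and every option uses one unit of one resource.*

## 4. Numerical Values and Operational Implications

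Table 1 lists the two constants. The values of $\gamma_k$ are those computed by Jiang et al. (2022).

**Table 1.** Worst-case share of $V^{\rm obl}$ retained against an adaptive adversary.

| Minimum inventory $k$ | 1 | 2 | 3 | 4 | 5 | 8 |
|---|---|---|---|---|---|---|
| General type sets, $\gamma_k$ | 0.5000 | 0.6148 | 0.6741 | 0.7120 | 0.7389 | 0.7887 |
| Time-invariant type set, $\beta_k$ | 0.6321 | 0.7293 | 0.7760 | 0.8046 | 0.8245 | 0.8604 |

**Insight 1: Deep inventory limits the value of secrecy.** At fixed prices, revealing inventory costs at most a fraction $1/\sqrt{k+3}$ of guaranteed revenue, whatever the numbers of products, types, and periods. By Proposition 3, no bound depending only on $k$ holds when rewards vary by type.

**Insight 2: One linear program can certify that secrecy is worth little.** Consider the small assortment instance of Wang et al. (2026), whose reported robust optimum is $41.2507$. The linear program for its first customer type has value $41.54$ to two decimals. By Theorem 2(i), hiding inventory can raise the guarantee on that instance by at most $0.71\%$.

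## 5. Conclusion

The worst-case cost of an adversary that watches inventory is given by the two classical $k$-unit prophet constants. General type sets give the non-identical constant, and a fixed type set gives the i.i.d. constant. Our tight instances for Theorem 1 are very large and have widely spread revenues, and those for Theorem 2 use mixtures. We have not determined the constant for pure MNL choice when revenues are equal or when the type set is fixed. The guarantees $\gamma_k$ and $\beta_k$ apply in those cases but may not be tight.

---

# E-Companion

## EC.1. Proofs for Section 3.1

**Proof of Proposition 1.** Fix $\theta\in[0,1]$. For integers $l$, set $u_0(l)=(-l)^+$ and

$$u_t(l)=\max\big\{(-l)^+,\ (1-x_t)u_{t-1}(l)+x_tu_{t-1}(l-1)-x_t(1-\theta)\big\}.\tag{EC.1}$$

By backward induction, $u_t(l)$ is the maximum of $\mathbb E[(Z_\tau-l)^+-(1-\theta)Z_\tau]$ over stopping times $0\le\tau\le t$, for the walk with step probabilities $x_t,\ldots,x_1$. At $l=k$, the payoff equals $\theta Z_\tau-\min\{Z_\tau,k\}$. A stopping time is either identically zero or at least one. Therefore

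$$u_T(k)=0\iff\theta\le\sigma_k(x_T,\ldots,x_1).$$

It remains to show that $u_T(k)=0$ exactly when some scheme achieves $\theta$.

Consider any online rule that serves each query $t$ with probability at least $\theta x_t$, with no cap on the number served. Let $W_t$ be the number served among the first $t$ queries, and put $G_t(l)=\mathbb E(W_t-l)^+$. Let $A_t$ be the event that the rule would serve query $t$ if it were active. The pair $(A_t,W_{t-1})$ is independent of whether $t$ is active, and $\Pr(A_t)\ge\theta$. Hence

$$G_t(l)-G_{t-1}(l)=x_t\Pr(A_t,\,W_{t-1}\ge l)\ge x_t\big(\Pr(W_{t-1}\ge l)-(1-\theta)\big)^+.\tag{EC.2}$$

We also have $\Pr(W_{t-1}\ge l)=G_{t-1}(l-1)-G_{t-1}(l)$ and $G_t(l)\ge(-l)^+$. Induction on $t$ gives $G_t\ge u_t$. If the rule serves at most $k$ queries, then $0\le u_T(k)\le G_T(k)=0$.

Conversely, use the conservative magician of Alaei (2014) without a cap. It takes $A_t$ to be an event of probability $\theta$ on which $W_{t-1}$ is smallest, randomizing among ties. Then (EC.2) is an equality. We claim that $G_t=u_t$, and assume this for $t-1$.

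- If $\Pr(W_{t-1}\ge l)\ge1-\theta$, then $G_t(l)$ equals the second entry of the maximum in (EC.1).
- Otherwise, $\Pr(W_{s-1}\ge l)<1-\theta$ for every $s\le t$. All increments in (EC.2) up to time $t$ vanish, so $G_t(l)=(-l)^+$.

In both cases $G_t(l)\le u_t(l)$, which proves the claim. If $u_T(k)=0$, then $W_T\le k$ almost surely, and the rule is a valid scheme. ∎

We will use the following comparison twice. If $\varphi$ is concave on the nonnegative integers, then $\varphi(y)\le\varphi(0)+y(\varphi(1)-\varphi(0))$ for every integer $y\ge0$. Hence, for $x\in[0,1]$,

$$\mathbb E\,\varphi(\operatorname{Poisson}(x))\le(1-x)\varphi(0)+x\varphi(1).\tag{EC.3}$$

**Proof of Proposition 2.** Let $\sigma$ denote the Poisson infimum in part (i). We first prove part (ii) with $\sigma$ in place of $\gamma_k$.

*The case $c=k$.* For integers $j\ge0$ and $u\in[0,k]$, define

$$\Phi(j,u)=\inf_{0\le\tau\le u}\mathbb E\big[\min\{j+N_\tau,k\}-\sigma\tau\big].$$

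Then $\Phi(0,k)=0$ and $\Phi(j,u)\le\min\{j,k\}$. As an infimum of concave functions, $\Phi$ is concave in $j$. For $0\le x\le\min\{u,1\}$, one may wait for time $x$ and then stop nearly optimally. Together with (EC.3), this gives

$$\Phi(j,u)+\sigma x\le\mathbb E\,\Phi(j+N_x,u-x)\le(1-x)\Phi(j,u-x)+x\,\Phi(j+1,u-x).$$

Put $m_h=x_1+\cdots+x_h$. The last display shows that $\Phi(X_1+\cdots+X_h,\,k-m_h)-\sigma m_h$ is a submartingale starting at zero. Thus $\mathbb E\min\{Z,k\}\ge\sigma\,\mathbb Em_H=\sigma\,\mathbb EZ$.

*The case $c>k$.* Keep each success independently with probability $k/c$, and let $Y$ count the successes kept. Their conditional probabilities sum to at most $k$, and $\mathbb EY=(k/c)\mathbb EZ$. Jensen's inequality, conditional on $Z$, gives

$$\mathbb E\min\{Y,k\}\le\frac kc\,\mathbb E\min\{Z,c\}.\tag{EC.4}$$

Applying the first case to $Y$ proves $\mathbb E\min\{Z,c\}\ge\sigma\,\mathbb EZ$.

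*Identification of $\sigma$.* Apply the first case to the steps of a stopped Bernoulli walk. This gives $\sigma_k(x)\ge\sigma$ for every admissible $x$. By Proposition 1, $\gamma_k=\inf_x\sigma_k(x)\ge\sigma$. It now suffices to show that $\limsup_M\sigma_k(k/M,\ldots,k/M)\le\sigma$.

Fix a Poisson stopping time $\tau\le k$ with $\mathbb E\tau>0$. Put $\delta=k/M$ and $\tau_M=\max\{1,\lceil\tau/\delta\rceil\}$. Set $X_t=1$ if $N$ jumps in $((t-1)\delta,t\delta]$. Otherwise, set $X_t=1$ according to an independent coin chosen so that $\Pr(X_t=1)=\delta$ overall. Each $X_t$ differs from the Poisson increment with probability at most $\delta^2$. Hence, with probability at least $1-k\delta$, the partial sums satisfy $Z_t=N_{t\delta}$ for all $t\le M$. By right continuity of $N$ and bounded convergence,

$$\mathbb E\min\{Z_{\tau_M},k\}\to\mathbb E\min\{N_\tau,k\},\qquad \mathbb EZ_{\tau_M}=\delta\,\mathbb E\tau_M\to\mathbb E\tau.$$

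The time $\tau_M$ uses more information than the past steps of $Z$, but that information is independent of the future steps. The backward induction in (EC.1) therefore also bounds its payoff. So its ratio is at least $\sigma_k(\delta,\ldots,\delta)$. Let $M\to\infty$ and take the infimum over $\tau$. ∎

## EC.2. Revenue Guarantees

Both policies draw an assortment from a distribution $y_h$ determined by $b_1,\ldots,b_h$ and offer its in-stock part. Put $x_{ih}=\sum_ay_h(a)\,p_i(a,b_h)$.

**Lemma EC.1 (Planned demand).** *Against any adaptive adversary, there are indicators $X_{ih}$ whose conditional mean, given the past and $b_h$, is $x_{ih}$, such that product $i$ sells at least $\min\{\sum_hX_{ih},c_i\}$ units.*

**Proof.** If $i$ is in stock, substitutability implies that it sells with conditional probability $x'_{ih}\ge x_{ih}$. When it sells, set $X_{ih}=1$ with probability $x_{ih}/x'_{ih}$, using an auxiliary coin. When it does not, set $X_{ih}=0$. If $i$ is out of stock, draw $X_{ih}$ as a fresh Bernoulli variable with mean $x_{ih}$. At the end, either $i$ has sold out or every success was a sale. ∎

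**Proof of Theorem 1(i).** Here $y_h$ is the law of the period-$h$ assortment of $\bar\mu$ on any fixed sequence beginning with $b_1,\ldots,b_h$. So $x_{ih}$ is the probability that $\bar\mu$ sells $i$ in period $h$ on such a sequence. For every admissible $U$,

$$\sum_hx_{ih}\le c_i,\qquad \sum_{i,h}r_ix_{ih}=J(\bar\mu,U).$$

These are deterministic statements about $U$, so they hold for the sequence that the adaptive adversary generates. By Lemma EC.1 and Proposition 2(ii), expected revenue is at least

$$\gamma_k\,\mathbb E\sum_{i,h}r_ix_{ih}\ \ge\ \gamma_k\min_UJ(\bar\mu,U).\qquad∎$$

**Proof of Theorem 2(i).** Run any policy on the constant sequence $(b,\ldots,b)$ and average its assortment distributions over periods. The average is feasible for the linear program of type $b$ and has the same revenue. Hence $V^{\rm obl}\le V^{\rm LP}$.

Under pacing, $x_{ih}\le c_i/H$ and $\sum_ir_ix_{ih}=V^{\rm LP}/H$. If $H\le k$, Lemma EC.1 already gives revenue at least $V^{\rm LP}$. Suppose $H>k$. Keep each success $X_{ih}$ independently with probability $k/c_i$, and let $Y_{ih}$ count those kept through period $h$. Put

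$$\tilde r_i=\frac{r_ic_i}{k},\qquad \tilde x_{ih}=\frac{kx_{ih}}{c_i}\le\frac kH,\qquad Q_h(j)=\sum_i\tilde r_i\,\mathbb E\min\{Y_{ih},j\}.$$

By Lemma EC.1 and (EC.4), expected revenue is at least $Q_H(k)$. For $j\ge1$,

$$Q_h(j)-Q_{h-1}(j)=\frac{V^{\rm LP}}H-\mathbb E\sum_i\tilde r_i\tilde x_{ih}\mathbf 1\{Y_{i,h-1}\ge j\}.$$

The subtracted term is at most $(k/H)\big(Q_{h-1}(j)-Q_{h-1}(j-1)\big)$. Therefore

$$Q_h(j)\ge\frac{V^{\rm LP}}H+\Big(1-\frac kH\Big)Q_{h-1}(j)+\frac kH\,Q_{h-1}(j-1),\tag{EC.5}$$

with $Q_0(j)=Q_h(0)=0$. The function $(V^{\rm LP}/k)\,\mathbb E\min\{\operatorname{Bin}(h,k/H),j\}$ has the same boundary values and satisfies (EC.5) with equality. The coefficients are nonnegative, so induction gives

$$Q_H(k)\ge\frac{V^{\rm LP}}k\,\mathbb E\min\{\operatorname{Bin}(H,k/H),k\}\ge\beta_kV^{\rm LP}.$$

The last step applies (EC.3) to one Bernoulli summand at a time. ∎

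## EC.3. Proof of Theorem 1(ii)

Fix an integer $M>2k$ and put $\delta=k/M$. Let $\tau$ attain $\sigma_k(\delta,\ldots,\delta)$ for the walk with $M$ steps, and define

$$v=\mathbb EZ_\tau,\qquad \hat v=\mathbb E\min\{Z_\tau,k\},\qquad f=\Pr(Z_\tau\ge k).$$

Then $0<v\le k$. Stopping at time $M$ gives a ratio below one, so $\hat v<v$ and hence $f>0$. Put $D=\lceil1/f\rceil$.

Let $\Omega_t$ be the set of binary step histories of length $t-1$ on which $\tau\ge t$. Let $\pi_\omega\ge\delta^M$ be the probability of history $\omega$. Then

$$v=\delta\sum_{t=1}^M\sum_{\omega\in\Omega_t}\pi_\omega.$$

### EC.3.1. One block of products

A *block* consists of $n$ products with $k$ units each, where $M^M$ divides $n$. It is played in rounds $t=1,\ldots,M$. A *layout* for round $t$ is a family $(S_\omega)_{\omega\in\Omega_t}$ of pairwise disjoint subsets of $[n]$ with $|S_\omega|=\pi_\omega n$.

Round $t$ has one group of $\delta\pi_\omega n$ matching customers for each $\omega\in\Omega_t$, in a fixed order. Each customer in that group considers a subset of $S_\omega$ of size at least $(1-\delta)|S_\omega|$. The group sizes are integers, and there are $vn$ customers in total.

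**Lemma EC.2 (Tracking sales).** *Against any allocation policy, an adaptive adversary can choose the layouts and consideration sets so that the following hold.*

*(a) The layout for round $t$ depends only on earlier rounds.*

*(b) After round $M$, there is a set $F$ of $fn$ products such that $k|F|$ plus the number of units sold outside $F$ is at most $\hat vn$.*

**Proof.** Give each product a binary record, initially empty. In round $t$, let $S_\omega$ be the set of products with record $\omega$. Each customer of group $\omega$ considers the products of $S_\omega$ that have not yet sold in this round. This set is large enough, because the group has only $\delta|S_\omega|$ customers.

At most $\delta|S_\omega|$ products of $S_\omega$ sell in the round, one unit each. Append a $1$ to their records and to enough others in $S_\omega$ to make exactly $\delta|S_\omega|$. Append a $0$ to the remaining records in $S_\omega$.

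By induction, every layout has the required sizes, and the final records have the distribution of the stopped step history. Each product has sold at most as many units as there are ones in its record. Take $F$ to be the set of products whose records contain at least $k$ ones. ∎

### EC.3.2. The nested instance

Fix an integer $L$ with $(1-2\delta)Lv>kD$, and fix $\eta\in(0,1)$. Choose multiples $n_0,\ldots,n_{L-1}$ of $M^M$ with $n_\ell\ge Mn_{\ell+1}/\eta$ and with $n_{L-1}$ sufficiently large. Put $r^{(\ell)}=1/(M^\ell n_\ell)$, so that $r^{(\ell+1)}\ge r^{(\ell)}/\eta$.

**Periods.** A *slot* is a word $q$ over the alphabet $[M]$ of length $|q|<L$. We call $|q|$ its level, and write $q\preceq q'$ if $q$ is a prefix of $q'$, allowing equality. Slot $q$ has rounds $(q,1),\ldots,(q,M)$, with the customer groups of a block of size $n_{|q|}$. To play slot $q$, do the following for $t=1,\ldots,M$:

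1. Play slot $qt$, if $|q|<L-1$.
2. Let the customers of round $(q,t)$ arrive.

The horizon is one play of the empty slot.

**Products.** A *script* $\Sigma$ assigns to every slot $q$ layouts $\Sigma(q,1),\ldots,\Sigma(q,M)$ on $[n_{|q|}]$ and a set $F_\Sigma(q)\subseteq[n_{|q|}]$ of size $fn_{|q|}$. It gives a *name* to each word of length at most $L$ through

$$\lambda_\Sigma(\varnothing)=*,\qquad \lambda_\Sigma(qt)=\big(\lambda_\Sigma(q),\,t,\,\Sigma(q,t)\big).$$

For every slot $q$ and every name $\lambda$ that some script gives it, create a block of products $(\lambda,i)$, $i\in[n_{|q|}]$. Each has $k$ units and revenue $r^{(|q|)}$. Different slots have different names, so every product belongs to exactly one slot.

**Types.** Consider a customer of group $\omega$ in round $(q,t)$. Choose any script $\Sigma$, let $S_\omega$ come from the layout $\Sigma(q,t)$, and choose any $S\subseteq S_\omega$ with $|S|\ge(1-\delta)|S_\omega|$. Her admissible types are all consideration sets of the form

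$$\underbrace{\{\lambda_\Sigma(q)\}\times S}_{\text{main part}}\ \cup\ \underbrace{\bigcup_{\text{slots }q'\succeq qt}\{\lambda_\Sigma(q')\}\times F_\Sigma(q')}_{\text{check part}}.\tag{EC.6}$$

This type set depends only on the period, and different customers may use unrelated scripts. The firm can tell the two parts apart by the levels of their products. Products of a slot appear in check parts only after that slot has finished.

### EC.3.3. The adaptive value

**Lemma EC.3.** *The nested instance has $V^*\le L\hat v$.*

**Proof.** The adversary builds a single script $\Sigma$ as play proceeds. In slot $q$, it applies Lemma EC.2 to the block named $\lambda_\Sigma(q)$ and records the resulting set $F$ as $F_\Sigma(q)$.

This is possible online. By Lemma EC.2(a), the layout $\Sigma(q,t)$ is fixed before slot $qt$ begins, so the name of that slot is known in time. When round $(q,t)$ begins, all slots $q'\succeq qt$ have finished. Thus (EC.6) uses only entries of $\Sigma$ that are already fixed.

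Only one block per slot is ever considered by a customer. After its own rounds, that block can sell only products in $F_\Sigma(q)$. By Lemma EC.2(b), it yields at most $\hat v\,n_{|q|}r^{(|q|)}=\hat vM^{-|q|}$. There are $M^\ell$ slots at each of the $L$ levels. ∎

### EC.3.4. The oblivious value

**Lemma EC.4.** *If $n_{L-1}$ is sufficiently large, then*

$$V^{\rm obl}\ge\frac{1-\eta}{1+\eta}\,\big((1-2\delta)Lv-kD\big).$$

**Proof.** *The policy.* Independently for each product, the firm draws a uniformly random $k$-subset of $[M]$ and reserves one unit for each round index in that subset. It treats a customer of round $(q,t)$ as follows.

- If some product of her check part is in stock, it sells her one unit of such a product, ignoring reservations.
- Otherwise, we call her *regular*. The firm sells her an unsold unit from her main part that is reserved for round $t$, if there is one.

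*Concentration.* Fix an admissible sequence and, for each customer, a script that generates her type. Let $\mathcal E$ be the event that every customer's main part contains at least $(1-2\delta)\delta|S_\omega|$ units reserved for her round, counting sold and unsold units.

For one customer, this count is binomial with at most $|S_\omega|$ trials and mean at least $(1-\delta)\delta|S_\omega|$. By Hoeffding's inequality, a customer at level $\ell$ violates the bound with probability at most $\exp(-2\delta^{M+4}n_\ell)$. Level $\ell$ has at most $kM^\ell n_\ell$ customers. Hence $\Pr(\mathcal E)\ge1-\eta$ when $n_{L-1}$ is large, uniformly over sequences.

Fix an outcome in $\mathcal E$. Let $R_q$ be the revenue from products of slot $q$, and let $R=\sum_qR_q$.

*Rounds without conflict.* Call round $(q,t)$ *conflicted* if two of its regular customers have scripts with the same name for $q$ but different layouts for $(q,t)$. We claim that, in any other round, at least a fraction $1-2\delta$ of each group makes a purchase.

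Suppose a customer of group $\omega$ buys nothing. She is regular, and all units in her main part reserved for round $t$ have been sold. Slot $q$ has not finished, so the buyers were regular customers of the same round. Their scripts give $q$ the same name as hers, and hence use the same layout. The sets in a layout are disjoint, so these buyers belong to group $\omega$. On $\mathcal E$, there are at least $(1-2\delta)\delta|S_\omega|$ of them. This proves the claim.

*Slots with many names.* For a word $q'$ of length at most $L$, define

$$\Lambda(q')=\big\{\lambda_\Sigma(q'):\ \Sigma\text{ is the script of a regular customer in a round }(q,t)\text{ with }qt\preceq q'\big\}.$$

The check part of a regular customer is sold out. So if $q'$ is a slot, each name in $\Lambda(q')$ identifies a different block with at least $fn_{|q'|}$ sold-out products. Call slot $q$ *rich* if $|\Lambda(q)|\ge D$. Since $kfD\ge k\ge v$, every rich slot satisfies

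$$R_q\ge kfD\,M^{-|q|}\ge vM^{-|q|}.\tag{EC.7}$$

*Conflicts create names.* Map each name in $\Lambda(qt)$ to its first entry. Every script that contributes to $\Lambda(q)$ also contributes to $\Lambda(qt)$, so the image of this map contains $\Lambda(q)$. If $(q,t)$ is conflicted, the map is not injective. Therefore

$$|\Lambda(qt)|\ge|\Lambda(q)|+\mathbf 1\{(q,t)\text{ is conflicted}\}.$$

Call round $(q,t)$ *bad* if it is conflicted and $q$ is not rich. The last inequality shows that every word of length $L$ has at most $D$ prefixes $qt$ for which $(q,t)$ is bad. Averaging over all $M^L$ such words gives

$$\sum_{(q,t)\text{ bad}}M^{-|q|-1}\le D.\tag{EC.8}$$

*Total revenue.* Give each customer at level $\ell$ the weight $r^{(\ell)}$. The customers in rounds $(q,1),\ldots,(q,M)$ have total weight $vM^{-|q|}$. A single round has weight at most $\delta M^{-|q|}=kM^{-|q|-1}$.

Among these customers, let $I_q$ be the weight of those who are not regular, and let $B_q$ be the weight of those in bad rounds. A regular customer who buys adds her weight to $R_q$. Using (EC.7) for rich slots and the claim above for the others, we obtain

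$$R_q+I_q+B_q\ge(1-2\delta)\,vM^{-|q|}\qquad\text{for every slot }q.$$

A customer who is not regular buys a product at a deeper level and pays at least $1/\eta$ times her weight. Hence $\sum_qI_q\le\eta R$. By (EC.8), $\sum_qB_q\le kD$. Summing over slots gives

$$(1+\eta)R\ge(1-2\delta)Lv-kD.$$

This holds with probability at least $1-\eta$, and revenue is always nonnegative. ∎

**Completion of the proof.** By Lemmas EC.3 and EC.4,

$$\frac{V^*}{V^{\rm obl}}\le\frac{1+\eta}{1-\eta}\cdot\frac{\hat v}{(1-2\delta)v-kD/L}.$$

The quantities $\delta$, $v$, $\hat v$, and $D$ depend only on $k$ and $M$. As $\eta\to0$ and $L\to\infty$, the right side tends to $\sigma_k(\delta,\ldots,\delta)/(1-2\delta)$. By Proposition 2(i), this tends to $\gamma_k$ as $M\to\infty$. Remark 1 transfers the conclusion to MNL choice. ∎

## EC.4. Proof of Theorem 2(ii)

Take $n$ products with unit revenue and $k$ units each, and let $H=kn$. A type is any partition of the products into at most $k+1$ nonempty cells. The customer privately draws a cell with probability proportional to its size, and then acts as a matching customer for that cell. The type set is the same in every period.

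*The adaptive value.* The adversary partitions products by the number of units sold. Let $Y_{ih}$ be the sales of product $i$ through period $h$, and put $Q_h(j)=\sum_i\mathbb E\min\{Y_{ih},j\}$ for $0\le j\le k$. The sum $\sum_i\min\{Y_{ih},j\}$ can increase only if the customer draws a cell whose products have sold fewer than $j$ units. Hence, under every policy and for $1\le j\le k$,

$$Q_h(j)\le Q_{h-1}(j)+1-\frac{Q_{h-1}(j)-Q_{h-1}(j-1)}n.$$

This is (EC.5) with the inequality reversed and $kn$ in place of $V^{\rm LP}$. The same induction gives

$$V^*\le n\,\mathbb E\min\{\operatorname{Bin}(kn,1/n),k\}=(\beta_k+o(1))\,kn.$$

*The oblivious value.* The firm maintains a set $A$ of unsold units. Initially $A$ contains all $kn$ units, and exactly one is deleted in each period. Given the current partition, let $\alpha_j$ be the probability of cell $j$, and let $\alpha'_j$ be the fraction of $A$ that lies in cell $j$.

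For each cell with $\alpha'_j>0$, the firm draws a uniformly random unit $e_j\in A$ from that cell. It offers the corresponding product with probability $\min\{1,\alpha'_j/\alpha_j\}$. A sale from cell $j$ then has probability $\min\{\alpha_j,\alpha'_j\}$, and no sale has probability $\sum_j(\alpha'_j-\alpha_j)^+$.

After a sale from cell $j$, the firm deletes $e_j$. After no sale, it draws $j$ with probability proportional to $(\alpha'_j-\alpha_j)^+$ and deletes $e_j$. The deleted unit lies in cell $j$ with probability $\alpha'_j$ and is uniform within it. It is therefore uniform on $A$.

On a fixed sequence, it follows that $A$ is a uniformly random subset of its current size $m$. Thus $m\alpha'_j$ is hypergeometric, with $\mathbb E\alpha'_j=\alpha_j$ and $\operatorname{Var}(\alpha'_j)\le\alpha_j/m$. The probability of no sale is

$$\frac12\sum_j\mathbb E|\alpha'_j-\alpha_j|\le\frac12\sum_j\sqrt{\frac{\alpha_j}m}\le\frac12\sqrt{\frac{k+1}m}.$$

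Summing over $m=1,\ldots,kn$ gives $V^{\rm obl}\ge kn-\sqrt{k(k+1)n}$.

Together with Theorem 2(i), these bounds show that $V^*/V^{\rm obl}\to\beta_k$ as $n\to\infty$. By Remark 1, each type may be replaced by a mixture of at most $k+1$ MNL models. ∎

## EC.5. Proof of Proposition 3

Fix an integer $K$ and positive integers $n_1,\ldots,n_{K+1}$ with $n_j=kK^2n_{j+1}$ and $n_{K+1}$ large. There are $n_1$ resources of capacity $k$. Stage $j=1,\ldots,K$ has $n_j/K$ requests. A type in stage $j$ is any set of $n_j$ resources, and serving it with one unit from that set earns $K/n_j$. Each stage is therefore worth at most one.

*The oblivious value.* The firm independently assigns each resource to a uniformly random stage. Whenever possible, it serves a request with an unused resource assigned to the current stage. Fix a sequence. By Hoeffding's inequality and a union bound, with probability at least $1/2$ every request in every stage $j$ lists at least $n_j/(2K)$ resources assigned to stage $j$.

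On this event, a rejection in stage $j$ implies that at least $n_j/(2K)$ requests of that stage were already served. Every stage thus earns at least $1/2$, and $V^{\rm obl}\ge K/4$.

*The adaptive value.* The adversary uses one set $S_j$ throughout stage $j$, with $S_{j+1}\subseteq S_j$. If the firm earns more than $1/K$ in stage $j$, it has consumed more than $n_j/K^2$ units. These come from at least $n_{j+1}$ distinct resources, and the adversary chooses $S_{j+1}$ among them. Otherwise, it chooses $S_{j+1}\subseteq S_j$ arbitrarily.

After $k$ stages that each earn more than $1/K$, every resource in the current set is exhausted. The other stages earn at most one in total. Hence $V^*\le k+1$, and $V^*/V^{\rm obl}\le4(k+1)/K$, which tends to zero as $K\to\infty$. ∎
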